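# Reliable Heat Flux for an Anisotropic Quasilinear Elliptic Equation: Bounds in the Plane and a Singular Solution in Space

Claude

*Autonomous unpublished manuscript*

The state equation $-\operatorname{div}(A(u)\nabla u)=f$ is considered, where $f$ is bounded and the uncertain symmetric conductivity matrix depends on the temperature only and has its eigenvalues in a given interval $[\lambda,\Lambda]$. For a scalar conductivity, the Kirchhoff transformation bounds the interior heat flux regardless of the regularity of the coefficient. Such a bound is proved for all measurable matrix coefficients in the plane, and for sufficiently weak anisotropy in any dimension. The main result is that it fails in three dimensions. For a suitable ratio $\Lambda/\lambda$, a coefficient with rotating principal axes is constructed for which the source-free equation has a solution with gradient of size $|x|^{\alpha-1}$, $\alpha<1$. Consequently, for suitable fixed data, the worst flux over coefficients with Lipschitz constant $C_L$ grows at least like a power of $C_L$.

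*Key Words:* quasilinear elliptic equation; reliable solution; anisotropic conductivity; Kirchhoff transformation; singular solution.

## 1. INTRODUCTION: MAXIMIZATION PROBLEM

A *reliable solution* in the sense of Hlaváček [10] maximizes a quantity of interest over all coefficients compatible with the available data. Chleboun [7] studied it for $-(a(u)u')'=f$, with $a$ confined between two bounds and having Lipschitz constant at most $C_L$. His analysis rests on the Kirchhoff transformation, which identifies the flux $a(u)u'$ with the derivative of the solution of a linear problem. In several dimensions this tool requires a scalar conductivity [7, Remark 4.2], whereas the underlying heat conduction model [10, 11] is anisotropic. The slope of a conductivity is much harder to measure than its range. We therefore ask whether the range alone gives a safe bound for the flux in an anisotropic body.

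Let $\Omega$ be the unit ball of $\mathbb R^n$ and $G$ the concentric ball of radius $1/2$. Given $\bar u\in H^1(\Omega)$ and $f\in L^\infty(\Omega)$, the state problem is to find a weak solution of
$$-\operatorname{div}(A(u)\nabla u)=f\quad\text{in }\Omega,\qquad u-\bar u\in H_0^1(\Omega).\tag{1.1}$$
For $0<\lambda\le\Lambda$, the admissible sets are
$$\begin{aligned}\mathcal U_{\rm ad}&=\{A:\mathbb R\to\mathbb R^{n\times n}_{\rm sym}\text{ Borel}:\ \lambda I\le A(t)\le\Lambda I\ \ \forall t\},\\ \mathcal U_{\rm ad}(C_L)&=\{A\in\mathcal U_{\rm ad}:\ |A(t)-A(t')|\le C_L|t-t'|\ \ \forall t,t'\}.\end{aligned}$$
Problem (1.1) has a unique solution $u(A)$ (Theorem 2.1). The Maximization Problem is to evaluate
$$\mathcal M(C_L)=\sup_{A\in\mathcal U_{\rm ad}(C_L)}\Psi(A),\qquad \Psi(A)=\|A(u(A))\nabla u(A)\|_{L^\infty(G)}.\tag{1.2}$$

Our main result is the following. We write $R_\theta$ for the rotation through the angle $\theta$ about the third axis.

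**THEOREM 1.1.** *There exist $\alpha\in(0,1)$, $\sigma>0$, and symmetric positive definite $3\times3$ matrices $A_+$, $A_-$ such that, for*
$$A(t)=R_{\sigma\log|t|}\,A_\pm\,R_{\sigma\log|t|}^T\quad(\pm t>0),\qquad A(0)=A_+,\tag{1.3}$$
*the equation $\operatorname{div}(A(u)\nabla u)=0$ has a weak solution $u\in H^1_{\rm loc}(\mathbb R^3)$ satisfying*
$$u(e^{\ell/\alpha}R_{\sigma\ell}x)=e^\ell u(x)\quad(\ell\in\mathbb R),\qquad c|x|^{\alpha-1}\le|\nabla u(x)|\le C|x|^{\alpha-1}\quad\text{a.e.}\tag{1.4}$$
*with some constants $c,C>0$.*

Together with a planar estimate, this determines the dimensions in which $C_L$ can always be dispensed with.

**THEOREM 1.2.** (i) *There is $\varepsilon_n>0$ such that*
$$\Psi(A)\le C(n,\lambda,\Lambda)\big(\|\bar u\|_{H^1(\Omega)}+\|f\|_{L^\infty(\Omega)}\big)$$
*for $A\in\mathcal U_{\rm ad}$, provided that either $n\le2$, or the ratio of the extreme eigenvalues of $A(t)$ is at most $1+\varepsilon_n$ for every $t$.*

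(ii) *For every $n\ge3$ there exist $\lambda,\Lambda,c,\gamma>0$ and $\bar u\in H^1(\Omega)$ such that, with $f=0$,*
$$\mathcal M(C_L)\ge c\,C_L^{\gamma}\qquad\text{for all large }C_L.$$
*If $n=3$, the boundary values of $\bar u$ are Lipschitz continuous.*

The closest earlier results concern a coefficient that jumps between two matrices at $t=0$; see [2, 12]. For this problem, Caffarelli, De Silva, and Savin [4] proved Lipschitz continuity in the plane. Fernández-Real [8] constructed non-Lipschitz solutions in dimension four, using the symmetry that exchanges the factors of $\mathbb R^2\times\mathbb R^2$. In dimension three there are pairs of sublinear homogeneous profiles in disjoint cones [4, 16], but those constructions do not balance the heat flux across the interface. To our knowledge, Theorem 1.1 gives the first non-Lipschitz solution in the physical dimension. The matrices (1.3) do not commute, and the three-dimensional question for two-valued or diagonal $A$ is not settled here. The constants $\alpha$ and $\Lambda/\lambda$ are not explicit.

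The singular solution is negative in a thin conical layer (the cold phase) and positive in two regions close to half-spaces (the hot phase). The layer conducts well along itself, and its thickness adapts to the flux it receives, so $\alpha$ is dictated by the hot phase. The thickness of the layer raises $\alpha$ above $1$. We tilt the layer in a direction that turns slowly with $\log|x|$, and we make the hot conductivity oblique in a direction that turns at the same rate, a quarter turn ahead. This lowers $\alpha$, and it prevails when the tilt is a large multiple of the thickness.

Sections 2 and 3 prove Theorem 1.2(i). Sections 4–7 contain the construction.

## 2. APPROXIMATION OF COEFFICIENTS

The first lemma uses Kruzhkov's doubling of variables, adapted to second order equations in [5]. Extend $f$ by zero and put $\omega(h)=\sup_{|k|<h}\|f-f(\cdot-k)\|_{L^1(\mathbb R^n)}$.

**LEMMA 2.1.** *Let $u$ and $\tilde u$ solve (1.1) with $A\in\mathcal U_{\rm ad}$ and $\tilde A\in\mathcal U_{\rm ad}(C_L)$, respectively, and let $d^2=\int_\Omega|A(u)-\tilde A(u)|^2(1+|\nabla u|^2)$. Then*
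$$\|u-\tilde u\|_{L^1(\Omega)}\le C\big(h^{1/2}+\omega(h)+d+h^{-n-1}d^2\big),\qquad 0<h<1/4,\tag{2.1}$$
*where $C$ depends only on $n,\lambda,\Lambda,\bar u,f$.*

*Proof.* Both solutions are bounded in $H^1(\Omega)$ in terms of the data. Put $\Theta_\eta(t)=\min(1,t^+/\eta)$. If $t\in\mathbb R$ and $0\le\varrho\in C_c^\infty(\Omega)$, the test function $\Theta_\eta(t-\tilde u)\varrho$ gives
$$\lambda\int\Theta_\eta'(t-\tilde u)|\nabla\tilde u|^2\varrho\le\Lambda\int|\nabla\tilde u||\nabla\varrho|+\int|f|\varrho.\tag{2.2}$$
This inequality uses no continuity of the coefficient.

Let $\Omega'=\{|x|<1-2h\}$ and $v=(1-2h)^2-|x|^2$. For $|k|<h$, set $\tilde u_k=\tilde u(\cdot-k)$ and $E_k=A(u)\nabla u-\tilde A(\tilde u_k)\nabla\tilde u_k$. We test the equations for $u$ and $\tilde u_k$ in $\Omega'$ with $\Theta_\eta(u-\tilde u_k)v$ and subtract. Young's inequality yields
$$\int_{\Omega'}\Theta_\eta(u-\tilde u_k)E_k\cdot\nabla v\le\omega(h)+\frac1{4\lambda}\int_{\Omega'}\Theta_\eta'(u-\tilde u_k)\big(|A(u)-\tilde A(u)|+C_L\eta\big)^2|\nabla\tilde u_k|^2 .$$
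Average in $k$ against a standard mollifier of radius $h$. For fixed $x$, apply (2.2) with $t=u(x)$. The average of the last term is then at most $Ch^{-n-1}(d^2+C_L^2\eta^2)$. Now let $\eta\to0$.

The matrix field $B_k=\int_{\tilde u_k}^{\max(u,\tilde u_k)}\tilde A(t)\,dt$ belongs to $H^1(\Omega')$. Its divergence differs from $1_{\{u>\tilde u_k\}}E_k$ by at most $Cd$ in $L^1$. Since $D^2v=-2I$,
$$\int_{\Omega'}\operatorname{div}B_k\cdot\nabla v\ge2n\lambda\int_{\Omega'}(u-\tilde u_k)^+-2\Lambda\int_{\partial\Omega'}|u-\tilde u_k|.$$
The boundary integral is at most $Ch^{1/2}$. For $u-\tilde u$ this follows from its zero trace on $\partial\Omega$. For $g=\tilde u-\tilde u_k$ it follows from $\|g\|_{L^2(\Omega')}\le Ch$ and $\|g\|^2_{L^2(\partial\Omega')}\le C\|g\|_{L^2(\Omega')}\|g\|_{H^1(\Omega')}$. The shell $\Omega\setminus\Omega'$ contributes at most $Ch^{1/2}$ to (2.1). This proves the estimate for $(u-\tilde u)^+$. A change of sign gives the other half. ∎

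**THEOREM 2.1.** *For each $A\in\mathcal U_{\rm ad}$, problem (1.1) has exactly one solution. It is the weak $H^1$ limit of solutions $u(A_k)$, where the $A_k$ are smooth, Lipschitz continuous, and take values in the closed convex hull of the range of $A$.*

*Proof.* For continuous $A$, existence follows from the Schauder theorem (cf. [11]). Suppose that $A_k\to A$ weakly-$*$ in $L^\infty(\mathbb R)$ and that $u_k$ are corresponding solutions. The primitives $B_k$ of $A_k$ vanishing at $0$ converge locally uniformly to the primitive $B$ of $A$. Along a subsequence $u_k\rightharpoonup u$ in $H^1$, and
$$A_k(u_k)\nabla u_k=\operatorname{div}B_k(u_k)\to\operatorname{div}B(u)=A(u)\nabla u$$
in distributions. Mollifying $A$ therefore gives existence in general.

Let $u_1,u_2$ be solutions, and let $\mu$ be the sum of the images of the measures $(1+|\nabla u_i|^2)\,dx$ under $u_i$. There are $A_k$ as in the statement with $A_k\to A$ in $L^2(\mu)$: approximate by compactly supported continuous functions, project onto the convex hull, and mollify. By Lemma 2.1, any solutions belonging to $A_k$ converge in $L^1$ to both $u_1$ and $u_2$. They are also bounded in $H^1$. ∎

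*Remark 2.1.* The proof shows that $A\mapsto u(A)\in L^2(\Omega)$ is weakly-$*$ sequentially continuous. Thus averaged temperatures, the criteria used in [7], attain their maximum over $\mathcal U_{\rm ad}$ in every dimension. The role of $C_L$ in Theorem 1.2(ii) is specific to the flux. ∎

## 3. A SUBSTITUTE FOR THE KIRCHHOFF TRANSFORMATION

We replace the gradient of the Kirchhoff potential by the normal part of the flux,
$$Q=a\nabla u,\qquad a=A(u)\nu\cdot\nu,\qquad\nu=\nabla u/|\nabla u|,$$
with $Q=0$ where $\nabla u=0$. It satisfies first order relations in which $dA/dt$ does not appear.

*Proof of Theorem 1.2(i).* The eigenvalue condition defines a closed convex set of matrices. By Theorem 2.1 we may therefore assume that $A$ is smooth. Standard regularity theory [9] then gives $u\in W^{2,p}_{\rm loc}$ for all finite $p$. Since $Q$ is a locally Lipschitz function of $(u,\nabla u)$, we have $Q\in W^{1,p}_{\rm loc}$, and $DQ=0$ a.e. on $\{\nabla u=0\}$.

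Elsewhere put $b=A\nu-a\nu$ and $S=D^2u-(D^2u\,\nu\cdot\nu)\,\nu\otimes\nu$. Differentiation gives
$$DQ=aD^2u+2\nu\otimes(D^2u\,b)+(A'(u)\nabla u\cdot\nabla u)\,\nu\otimes\nu.$$
The state equation says that $A'(u)\nabla u\cdot\nabla u=-f-A:D^2u$. Hence
$$DQ=aS+2\nu\otimes Sb-(f+A:S)\,\nu\otimes\nu.\tag{3.1}$$

Let $n=2$. In the frame $(\nu,\nu^\perp)$ write $aS=\begin{pmatrix}0&y_1\\y_1&y_2\end{pmatrix}$ and $A=a\begin{pmatrix}1&a_1\\a_1&a_2\end{pmatrix}$. Then
$$DQ=\begin{pmatrix}-f-a_2y_2&y_1+2a_1y_2\\y_1&y_2\end{pmatrix},\qquad-\det DQ=y_1^2+2a_1y_1y_2+a_2y_2^2+fy_2 .$$
Thus $|DQ|^2\le-C\det DQ+C'f^2$. In complex notation, $g=Q_1-iQ_2$ satisfies $|g_{\bar z}|\le k|g_z|+C|f|$ with $k=k(\lambda,\Lambda)<1$. The norm of the Beurling transform on $L^p$ tends to $1$ as $p\to2$ (see [3]). So there is $p_0>n$ such that, for every cutoff function $0\le\varrho\le1$,
$$\|D(\varrho Q)\|_{L^p}\le C\big(\||Q||\nabla\varrho|\|_{L^p}+\|f\|_{L^p}\big),\qquad2\le p\le p_0.\tag{3.2}$$

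Under the eigenvalue condition, which is automatic for $n=1$, we have $|A-aI|+|b|\le C(n)\varepsilon_na$. Projecting (3.1) onto $\nu^\perp$ gives $a|S|\le\sqrt2|DQ|$. Consequently
$$|\operatorname{div}Q|+|DQ-DQ^T|\le C(n)\varepsilon_n|DQ|+|f|.$$
For small $\varepsilon_n$, the Calderón–Zygmund inequality gives (3.2) with $p_0=n+1$.

In both cases, finitely many applications of (3.2) and the Sobolev embedding yield $\|Q\|_{L^\infty(G)}\le C(\|Q\|_{L^2(\Omega)}+\|f\|_{L^\infty})$. The energy estimate and $\lambda|\nabla u|\le|Q|\le\Lambda|\nabla u|$ finish the proof. ∎

## 4. SPIRAL SOLUTIONS

We now work in $\mathbb R^3$ and write $x=(x',z)$, $\rho=|x'|$, $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, and $R_\theta=\exp(\theta J)$. Vectors of $\mathbb R^2$ are identified with horizontal vectors. In each phase we construct a nonnegative function $w$ for a coefficient satisfying
$$A(t)=R_{\sigma\log t}A(1)R^T_{\sigma\log t},\qquad t>0.\tag{4.1}$$
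Since $A$ is discontinuous at $0$, we keep the values of $w$ fixed and move the points where they are taken.

Let $M$ be a closed disc or annulus. Let $\tau\ge0$ be a smooth function on $M$ vanishing exactly on $\partial M$, with $\nabla\tau\ne0$ there. In a collar of each boundary circle we use coordinates $(\theta,\tau)$, $\theta\in\mathbb S^1$. A *section* is a Lipschitz map $P:M\to\mathbb R^3\setminus\{0\}$ that has the form $P=(\mathbf e(\theta),Z(\theta,\tau))$ in the collars. For $\beta$ near $1$ we set
$$X(\ell,m)=e^{\beta\ell}R_{\sigma\ell}P(m),\qquad w(X(\ell,m))=e^\ell\tau(m),\qquad(\ell,m)\in\mathbb R\times M.\tag{4.2}$$
A boundary circle with *height* $h=Z(\cdot,0)$ sweeps out the graph
$$z=\rho\,h\big(\arg x'-(\sigma/\beta)\log\rho\big),\tag{4.3}$$
to which we add the origin.

**LEMMA 4.1.** *Suppose a smooth section $P_0$ gives a smooth embedding $X_0$ for $(\beta,\sigma)=(1,\sigma_0)$. Let $(\beta,\sigma)$ be close to $(1,\sigma_0)$. Let the section $P$ be close to $P_0$ uniformly on $M$, and in the Lipschitz norm outside fixed smaller collars. Assume that $Z_\tau$ has the sign of $(Z_0)_\tau$ and is bounded away from zero. Then $X$ is injective and locally bi-Lipschitz, and it maps $\mathbb R\times\operatorname{int}M$ onto a component $D$ of the complement of the graphs (4.3).*

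*Proof.* In a collar, $x'$ determines $(\ell,\theta)$, and then $z$ determines $\tau$. Elsewhere $X$ is locally a small Lipschitz perturbation of $X_0$. So $X$ is bi-Lipschitz on neighborhoods whose size does not depend on $P$. If $X(\ell_1,m_1)=X(\ell_2,m_2)$, we may take $\ell_1=0$. Then $\ell_2$ is bounded, and the closeness of $X$ to $X_0$ puts both points in one such neighborhood. Hence they coincide. The image of the interior is connected, and it is open by invariance of domain. It is relatively closed in the complement of the graphs because $|X|$ is comparable to $e^{\beta\ell}$. ∎

In coordinates on $M$, define a $3\times3$ matrix $\Xi$ by its columns, and put
$$\begin{gathered}\Xi=(\beta P+\sigma JP,\ \partial_1P,\ \partial_2P),\qquad\mathbf t=(\tau,\partial_1\tau,\partial_2\tau),\qquad p=\Xi^{-T}\mathbf t,\\ K=|\det\Xi|\,\Xi^{-1}A(\tau)\Xi^{-T},\qquad F=(F^0,F')=K\mathbf t,\\ \mathcal R(P,\beta)[v]=\int_M\big(F'\cdot\nabla v-(1+\beta)F^0v\big).\end{gathered}$$
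The functional $\mathcal R$ does not depend on the coordinates. We have $\nabla w\circ X=e^{(1-\beta)\ell}R_{\sigma\ell}\,p$. A change of variables, (4.1), and an integration by parts in $\ell$ give
$$\int_DA(w)\nabla w\cdot\nabla\Phi\,dx=\int_{\mathbb R}e^{(1+\beta)\ell}\,\mathcal R(P,\beta)[\Phi\circ X(\ell,\cdot)]\,d\ell\tag{4.4}$$
for Lipschitz $\Phi$ with compact support in $\mathbb R^3\setminus\{0\}$. We call $(P,\beta)$ a *solution with flux $s$* if
$$\mathcal R(P,\beta)[v]=-\int_{\partial M}sv\,d\theta\qquad\forall v\in H^1(M).\tag{4.5}$$
When $\beta=1$, $s$ is the heat flux through the boundary per unit horizontal area.

We use conormal Sobolev spaces (see, e.g., [15]). A *conormal derivative* is a derivative along a smooth vector field tangent to $\partial M$. In a collar these fields are generated by $\partial_\theta$ and $\tau\partial_\tau$, so all conormal derivatives of $A(\tau)$ are bounded. Let $H^k_c$ consist of the functions whose conormal derivatives up to order $k$ lie in $L^2(M)$. Put
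$$\mathcal Y=H^2_c\cap L^\infty,\qquad\mathcal X=\{\varphi:\ \varphi,\partial_1\varphi,\partial_2\varphi\in\mathcal Y\}.$$
Let $\mathcal Z$ be the space of functionals $v\mapsto\int_M(g\cdot\nabla v+g_0v)$ on $H^1(M)$ with $g\in\mathcal Y^2$ and $g_0\in H_c^2$. Let $\mathcal Z_0$ consist of their restrictions to $H_0^1(M)$. Both carry quotient norms.

For a tangent field $Y$, integration by parts gives $\|Yg\|_{L^4}^2\le C\|g\|_{L^\infty}\|g\|_{H^2_c}$. Hence $\mathcal Y$ is a Banach algebra in which functions bounded away from zero are invertible. For smooth $P_0$ and $V$, the map $(\varphi,\beta)\mapsto\mathcal R(P_0+\varphi V,\beta)$ is therefore smooth from $\mathcal X\times\mathbb R$ to $\mathcal Z$ wherever $|\det\Xi|\ge c>0$. Its derivatives are bounded in terms of $c$, $\|\varphi\|_{\mathcal X}$, and $\|A(\tau)\|_{\mathcal Y}$.

Functions in $L^2_\tau H^{k+1}_\theta\cap H^1_\tau H^k_\theta$ have traces in $H^{k+1/2}$ (see [14]). This has two consequences.

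(a) The trace maps $\mathcal X$ onto $H^{5/2}(\partial M)$. It has a bounded right inverse, since $H^3(M)\subset\mathcal X$.

(b) The elements of $\mathcal Z$ vanishing on $H_0^1$ are exactly the functionals $\int_{\partial M}sv\,d\theta$ with $s\in H^{3/2}$, and the norms are equivalent. Indeed, $\operatorname{div}g=g_0$ puts the normal component of $g$ in $L^2_\tau H^2_\theta\cap H^1_\tau H^1_\theta$. Conversely, a Neumann problem provides $g\in H^2$ with constant divergence and prescribed normal trace.

The next lemma is a version of the regularity theory for laminates [6].

**LEMMA 4.2.** *Let $L\varphi[v]=\int_M\big((k_2\nabla\varphi+k_1\varphi)\cdot\nabla v+(k_1'\cdot\nabla\varphi+k_0\varphi)v\big)$. Suppose that the coefficients and their conormal derivatives up to order two are bounded, and that $k_2\xi\cdot\xi\ge c|\xi|^2$. Then $L:\mathcal X\to\mathcal Z$ and $L:\mathcal X\cap H_0^1\to\mathcal Z_0$ are Fredholm of index zero, and*
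$$\|\varphi\|_{\mathcal X}\le C\big(\|L\varphi\|_{\mathcal Z}+\|\varphi\|_{L^2}\big),\tag{4.6}$$
*where $C$ depends only on $M$, $c$, and those bounds.*

*Proof.* Let $\varphi\in H^1$ solve either problem with data $(g,g_0)$. The flow of a tangent field preserves $H^1$ and $H^1_0$. Two rounds of difference quotients along such flows, combined with the energy estimate, bound $\varphi$ and $\nabla\varphi$ in $H^2_c$. Away from $\partial M$ this implies that they are bounded.

In a collar, a function $y$ is bounded if $y,y_\theta,y_\tau,y_{\theta\tau}\in L^2$. This applies to $\varphi$ and $\varphi_\theta$. It also applies to the $\tau$-component of $k_2\nabla\varphi+k_1\varphi-g$, whose $\tau$-derivative lies in $H^1_c$ by the equation. Ellipticity then bounds $\varphi_\tau$. Thus $\varphi\in\mathcal X$, and (4.6) holds.

After a large constant is added to $k_0$, both operators are isomorphisms, by the Lax–Milgram lemma and this regularity. The added term is compact because $\mathcal X$ embeds compactly in $H^2_c$. ∎

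Finally, we check the ellipticity of the linearization of $\mathcal R$. A variation $\varphi V$ of $P$ changes $\Xi$ by $V\otimes\xi$, where $\xi=(0,\nabla\varphi)$, plus terms free of derivatives of $\varphi$. With $y=\Xi^{-1}V$, the resulting variation of $F$ is
$$\dot F=(\xi\cdot y)K\mathbf t-(\xi\cdot K\mathbf t)y-(y\cdot\mathbf t)K\xi,\qquad\text{so that}\qquad\xi\cdot\dot F=-(V\cdot p)\,K\xi\cdot\xi.\tag{4.7}$$
The negative of the linearization is therefore elliptic when $V\cdot p\ge c>0$.

## 5. HOT PHASE: SENSITIVITY ANALYSIS

For $0<\sigma<1$, define a coefficient satisfying (4.1) by
$$A^+(t)\xi\cdot\xi=|\xi'|^2+(\xi_3+b(t)\cdot\xi')^2,\qquad b(t)=\frac\kappa\sigma\,\mathbf e(\sigma\log t).$$
Here $\kappa>0$ is a small absolute constant, fixed in Step 2 below. Note that $|b'(t)|=\kappa/t$.

Take a smooth convex surface of revolution about the third axis that encloses the origin and coincides with the cylinder $\rho=1$ near $z=0$. Let $M$ be its part in $z\ge0$, let $\tau=z$, and let $P=\mathrm{id}+\psi e_3$. For $\psi=0$ and $\beta=1$ we obtain $w=z$ in the upper half-space, which is a solution with flux $1$.

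**THEOREM 5.1.** *For each $\sigma\in(0,1)$ there is a smooth map*
$$\eta\mapsto(\psi_\sigma(\eta),\beta_\sigma(\eta),s_\sigma(\eta))\in\mathcal X\times\mathbb R\times H^{3/2}(\mathbb S^1),$$
*defined near $0\in H^{5/2}(\mathbb S^1)$ and equal to $(0,1,1)$ at $0$, that gives a solution with height $\eta$ and flux $s_\sigma(\eta)$. Moreover, if $\eta_\sigma\in H^{5/2}$ converge uniformly to $S-T\sin\theta$ as $\sigma\to0$, where $S,T>0$, then*
$$\liminf_{\sigma\to0}D\beta_\sigma(0)\eta_\sigma\ge\kappa T-C_*S\tag{5.1}$$
*with an absolute constant $C_*$.*

*Proof. Step 1: the linearized equation.* Suppose $(\dot\psi,\dot\beta)$ annihilates the derivative of $\mathcal R|_{H_0^1}$ at $(0,1)$. Use the unperturbed $X$ to identify $\mathbb R\times M$ with the half-space. The variation of $X$ is then $Y+\chi e_3$, where $Y=\dot\beta\ell x'$ is horizontal and $\chi=e^\ell\dot\psi+\dot\beta\ell z$.

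Put $q=A^+(z)e_3=(b(z),1)$. The pulled-back flux $\det(DX)\,DX^{-1}A^+DX^{-T}e_3$ varies by
$$\big[(\operatorname{div}Y)q-(q\cdot\nabla)Y\big]-\big(\nabla'\chi+(b\cdot\nabla'\chi)b,\ \chi_z+2b\cdot\nabla'\chi\big).$$
The bracket is divergence free, since $q$ depends only on $z$, $q_3=1$, and $Y_3=0$. By (4.4),
$$j_z+\Delta'\chi+(b\cdot\nabla')^2\chi=0\quad\text{for }z>0,\qquad j=\chi_z+2b\cdot\nabla'\chi.\tag{5.2}$$

We have $|\nabla\chi|+|\chi|/|x|\le C(1+|\log|x||)$ and $j(e^\ell R_{\sigma\ell}x)=j(x)+\dot\beta\ell$. By (5.2), $j(\cdot,z)$ has a limit $j_0$ in tempered distributions as $z\to0$. The limit is a function with the same logarithmic bound and scaling law. In particular, its mean over $|x'|=\rho$ is $\mathrm{const}+\dot\beta\log\rho$. The trace of $\chi$ is $\chi_0=\rho\,\eta(\arg x'-\sigma\log\rho)$, where $\eta=\dot\psi|_{\partial M}$.

If $v$ is a Schwartz function of $x'$ that solves the adjoint equation
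$$v_{zz}+2b\cdot\nabla'v_z+(b\cdot\nabla')^2v+\Delta'v=0,\tag{5.3}$$
then (5.2) shows that
$$\int_{\mathbb R^2}(jv-\chi v_z)\,dx'\quad\text{is independent of }z.\tag{5.4}$$

*Step 2: adjoint solutions.* As is usual for layered media (cf. [13]), we take the Fourier transform in $x'$. For $1\le|\xi|\le2$ we seek
$$\hat v(\xi,z)=\hat g(\xi)\exp\Big(-\int_0^z\mu(\xi,y)\,dy\Big),\qquad\mu=|\xi|+ib(z)\cdot\xi+r(\xi,z).$$
Equation (5.3) becomes $\mu_z=2|\xi|r+r^2$. This holds if
$$r(\xi,z)=\int_z^\infty e^{-2|\xi|(y-z)}\big(ib'(y)\cdot\xi-r(\xi,y)^2\big)\,dy.$$
Use the norm $\|r\|=\sup_z|r|/(1+\log^+(1/z))$. The right-hand side has norm at most $C(\kappa+\|r\|^2)$, and its derivative in $r$ has norm at most $C\|r\|$, with $C$ absolute. We fix $\kappa$ so small that it is a contraction on a ball of radius at most $1/2$. The fixed point is smooth in $\xi$, and the norms of its $\xi$-derivatives are bounded independently of $\sigma$.

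We have $\operatorname{Re}\mu\ge1/2$ for $z\ge1$. Integrating $\mu_z$ over $(0,1)$ gives
$$\mu(\xi,0)=ib(1)\cdot\xi+m_\sigma(\xi),\qquad m_\sigma=|\xi|+r(\xi,1)-\int_0^1(2|\xi|r+r^2)\,dz.$$
The function $m_\sigma$ and each of its derivatives are bounded uniformly in $\sigma$.

If $\hat g\in C_c^\infty(\{1<|\xi|<2\})$, then $v$ decays exponentially in the Schwartz topology as $z\to\infty$. The constant in (5.4) is thus zero, and
$$\int j_0g=\int g\,b(1)\cdot\nabla'\chi_0-\int\chi_0g_\sigma,\qquad\hat g_\sigma=m_\sigma\hat g.\tag{5.5}$$

*Step 3: solvability.* Let $m_*$ be the point of $M$ on the axis, and consider
$$(\psi,\beta)\mapsto\big(\mathcal R|_{H^1_0},\ \psi|_{\partial M},\ \psi(m_*)\big)\in\mathcal Z_0\times H^{5/2}\times\mathbb R.$$
At $(0,1)$ we have $V=p=e_3$. By (4.7), Lemma 4.2, and (a), the derivative there is Fredholm of index zero.

An element of its kernel has $\chi_0=0$. By (5.5) and the scaling law, $\hat j_0$ is supported at the origin. Since $j_0$ grows at most logarithmically, it is a constant $c$, and $\dot\beta=0$. Then $\chi-cz$ solves (5.2) with zero Cauchy data. Given $z_1>0$ and $\hat g\in C_c^\infty(\mathbb R^2)$, solve the Fourier transform of (5.3) with $v=0$ and $v_z=g$ at $z=z_1$. Now (5.4) gives $\int(\chi(\cdot,z_1)-cz_1)g=0$. Hence $\chi=cz$, and $\dot\psi(m_*)=0$ forces $c=0$.

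The inverse function theorem provides $\psi_\sigma$ and $\beta_\sigma$, and (b) provides $s_\sigma$.

*Step 4: the derivative of the exponent.* Fix a real radial $g$ as in (5.5) with $\int g\log\rho=1$. This is possible because the Fourier transform of $\log\rho$ is a nonzero multiple of $|\xi|^{-2}$ off the origin. Since $\int g=0$, the left-hand side of (5.5) equals $\dot\beta=D\beta_\sigma(0)\eta$.

Only the first Fourier mode $\mathbf c\cdot\mathbf e(\theta)$ of $\eta$ contributes to $\int g\nabla'\chi_0=-\int\chi_0\nabla'g$. The corresponding part of $\chi_0$ is $(R_{\sigma\log\rho}\mathbf c)\cdot x'$, whose gradient has circular mean $(I+\sigma J/2)R_{\sigma\log\rho}\mathbf c$. Therefore
$$\int g\nabla'\chi_0=\sigma J\mathbf c+O(\sigma^2|\mathbf c|).$$
For $\eta=\eta_\sigma$ we have $\mathbf c\to(0,-T)$ and $J\mathbf c\to(T,0)$. As $b(1)=(\kappa/\sigma,0)$, the first term on the right of (5.5) tends to $\kappa T$.

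The functions $g_\sigma$ are bounded in the Schwartz space and annihilate linear functions. Also, $|\chi_0-S\rho+Tx_2|\le o(1)\rho$. Hence $\limsup|\int\chi_0g_\sigma|\le C_*S$ with $C_*=\sup_\sigma\int\rho|g_\sigma|$. This proves (5.1). ∎

## 6. COLD PHASE

Let $\zeta_0>0$ solve $\zeta_0\tanh\zeta_0=1$, and put
$$S_0=\sinh\zeta_0,\qquad C_0=\cosh\zeta_0=\zeta_0S_0,\qquad k_*=(\zeta_0C_0^2)^{-1}.$$
With $z=\rho\sinh\zeta$, the function
$$w_0=k_*\rho(\cosh\zeta-\zeta\sinh\zeta),\qquad\nabla w_0=k_*(\cosh\zeta\,\mathbf e-\zeta e_3),$$
is positive and harmonic for $|\zeta|<\zeta_0$ and vanishes for $|\zeta|=\zeta_0$. It is the conical solution of Alt and Caffarelli [1]. Its boundary flux per unit horizontal area is $|\nabla w_0|^2/|\partial_zw_0|=1$.

Fix $T>0$; constants in this section may depend on $T$. Put $a_0=(0,-T)$ and
$$A^-_\sigma(t)\xi\cdot\xi=|\xi'+a(t)\xi_3|^2+\xi_3^2,\qquad a(t)=R_{\sigma\log t}a_0 .$$
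This coefficient satisfies (4.1). For $\sigma=0$ it equals $\Sigma\Sigma^T$, where $\Sigma(x',z)=(x',z+a_0\cdot x')$. The shear $\Sigma$ preserves volume and horizontal position, so $w_0\circ\Sigma^{-1}$ is a solution with flux $1$. In the notation of Section 4, it is given by
$$M=\mathbb S^1\times[-\zeta_0,\zeta_0],\qquad\tau=k_*(\cosh\zeta-\zeta\sinh\zeta),\qquad P_0=\Sigma(\mathbf e(\theta),\sinh\zeta).$$

The collars are $|\zeta|\ge\zeta_0/2$. Choose a smooth even $\omega_1\ge0$ supported in $|\zeta|<\zeta_0/2$ with $\omega_1(0)>0$, and let
$$V=\Sigma\big(\omega_1(\zeta)\mathbf e(\theta)-\zeta e_3\big),\qquad P=P_0+\varphi V.$$
At the unperturbed solution, $V\cdot p=k_*(\omega_1\cosh\zeta+\zeta^2)>0$.

We work in the subspaces $\mathcal X_e$, $\mathcal Z_e$ of elements invariant under $(\theta,\zeta)\mapsto(\theta+\pi,-\zeta)$. This corresponds to $w(-x)=w(x)$. All operators below commute with this involution, so Lemma 4.2 holds in these subspaces. A flux $s(\theta)$ on the upper circle is extended by $s(\theta+\pi)$ on the lower one.

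**THEOREM 6.1.** *For every sufficiently small $\sigma>0$ there is a smooth map $(s,\beta)\mapsto\varphi\in\mathcal X_e$, defined near $(1,1)\in H^{3/2}(\mathbb S^1)\times\mathbb R$, such that $(P_0+\varphi V,\beta)$ is a solution with flux $s$ and Lemma 4.1 applies. The height $h_\sigma(s,\beta)\in H^{5/2}$ of its upper circle satisfies*
$$h_\sigma(1,1)\to S_0-T\sin\theta\qquad\text{uniformly as }\sigma\to0.$$

At $\sigma=0$ the linearized problem has a two-dimensional kernel, so we first add two real unknowns and two real equations. Fix a nonzero $\omega_2\ge0$ in $C_c^\infty(0,\infty)$ and put
$$\Pi=\int_Dw\,\omega_2(\rho)e^{-2i\arg x'}\,dx.$$
Written as an integral over $\mathbb R\times M$ by means of (4.2), this is a smooth function of $(\varphi,\beta)$. Define
$$\mathcal F_\sigma(\varphi,\mu;s,\beta)=\Big(v\mapsto\mathcal R(P,\beta)[v]+\int_{\partial M}\big(s+\operatorname{Re}(\mu e^{2i\theta})\big)v\,d\theta,\ \ \Pi\Big).$$
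This maps $(\varphi,\mu)\in\mathcal X_e\times\mathbb C$ into $\mathcal Z_e\times\mathbb C$. We omit $(s,\beta)$ when it equals $(1,1)$. Note that $\mathcal F_0(0,0)=0$.

**LEMMA 6.1.** *If $\varphi\in H^1(M)$ is invariant and $D\mathcal F_0(0,0)(\varphi,\mu)=0$ in the weak sense, then $\varphi=0$ and $\mu=0$.*

*Proof.* The coefficients are smooth, so $\varphi$ is smooth up to the boundary. After undoing the shear, we may take $T=0$. The variation of $w$ at a fixed point is $\dot w=-\rho\varphi\,V\cdot\nabla w_0$. It is harmonic, even, and homogeneous of degree one. Writing $\dot w=|x|\,y(\theta,\zeta)$, we obtain
$$y_{\zeta\zeta}+y_{\theta\theta}+2y/\cosh^2\zeta=0.$$

The upper boundary moves vertically by $\dot w/(k_*\zeta_0)$, and there $\partial_z\nabla w_0=k_*(S_0\mathbf e-e_3)/(\rho C_0)$. The derivative of the flux $-|\nabla w|^2/w_z$ with respect to $\nabla w$ is $2S_0\mathbf e+(S_0^2-1)e_3$. Hence, at $\zeta=\zeta_0$,
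$$\begin{aligned}\operatorname{Re}(\mu e^{2i\theta})&=\big(2S_0\mathbf e+(S_0^2-1)e_3\big)\cdot\Big(\nabla\dot w+\frac{\dot w}{k_*\zeta_0}\partial_z\nabla w_0\Big)\\&=-C_0^2\,(y_\zeta-2y\tanh\zeta_0).\end{aligned}\tag{6.1}$$

The $k$th Fourier coefficient of $y$ has the parity of $k$ as a function of $\zeta$. It is therefore a multiple of one solution $y_k$ of $y_k''=(k^2-2/\cosh^2\zeta)y_k$. There are four cases.

- If $k=0$, then $y_k=1-\zeta\tanh\zeta$. It vanishes at $\zeta_0$ with nonzero derivative.
- If $|k|=1$, then $y_k=\sinh\zeta+\zeta/\cosh\zeta$, and $y_k'/y_k=\tanh\zeta_0$ at $\zeta_0$.
- If $|k|=2$, then $y_k=\cosh^2\zeta$, and $y_k'/y_k=2\tanh\zeta_0$ at $\zeta_0$.
- If $|k|\ge3$, we may take $y_k>0$ for $\zeta>0$. The Wronskian $y_k'y_2-y_ky_2'$ is nonnegative at $0$ and has derivative $(k^2-4)y_ky_2>0$. So $y_k'/y_k>2\tanh\zeta_0$ at $\zeta_0$.

Thus (6.1) gives $\mu=0$ and $y=\operatorname{Re}(ce^{2i\theta})\cosh^2\zeta$. The variation of $\Pi$ is $\int\dot w\,\omega_2e^{-2i\theta}dx$, a positive multiple of $c$. Hence $c=0$ and $\varphi=0$. ∎

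*Proof of Theorem 6.1. Step 1: an approximate solution.* In this step, $O(g)$ denotes a function that is bounded, together with each of its conormal derivatives, by a constant multiple of $g$, uniformly in $\sigma$. Put $\epsilon=\sigma(1+|\log\tau|)$. Then
$$A^-_\sigma(\tau)-A^-_0=O(\min(1,\epsilon)).$$
This is not uniformly small near $\partial M$, so a corrector is needed there.

In the upper collar, with $\beta=1$, direct calculation gives $\det\Xi=Z_\tau$ and $p=N/Z_\tau$, where
$$N=e_3-(Z-\tau Z_\tau-\sigma Z_\theta)\mathbf e-Z_\theta J\mathbf e.$$
Consequently
$$\tau F^0+F^\tau=\mathbf t\cdot F=\frac{A^-_\sigma(\tau)N\cdot N}{|Z_\tau|}.\tag{6.2}$$
Let $Z_0,N_0,F_0$ belong to $P_0$ and $\sigma=0$. Take a cutoff $\omega_3(\tau)$ that is supported in the collar and equals $1$ near $\tau=0$, and set
$$Z=Z_0+\omega_3(\tau)\int_0^\tau(Z_0)_\tau\Big(\frac{A_\sigma^-N_0\cdot N_0}{A_0^-N_0\cdot N_0}-1\Big)\,d\tau'.$$
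Since $V=-\zeta e_3$ in the collar, this defines $\varphi_\sigma=-(Z-Z_0)/\zeta$ there. We extend it by symmetry and by zero.

We have $Z-Z_0=O(\tau\epsilon)=O(\sigma)$. It follows that
$$N=N_0+O(\sigma),\qquad Z_\tau=(Z_0)_\tau\frac{A_\sigma^-N_0\cdot N_0}{A_0^-N_0\cdot N_0}+O(\sigma).$$
Thus $\varphi_\sigma$ is bounded in $\mathcal X$, and $|\det\Xi|$ and $V\cdot p$ have positive lower bounds independent of $\sigma$. Also $F-F_0=O(\min(1,\epsilon))$. For the normal component, (6.2) improves this to $F^\tau-F_0^\tau=O(\sigma)$.

In the residual, we integrate the term $(F^\theta-F_0^\theta)v_\theta$ by parts in $\theta$. The coefficient of $v$ is then $O(\epsilon)$, and its $H_c^2$ norm is at most $C\sigma$ because $\log\tau\in L^2$. Outside the collars all differences are $O(\sigma)$. Finally, $|\Pi|\le C\int_M\epsilon\le C\sigma$. Hence
$$\|\mathcal F_\sigma(\varphi_\sigma,0)\|\le C\sigma.\tag{6.3}$$

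*Step 2: uniform invertibility.* By Step 1 and (4.7), Lemma 4.2 applies to the linearization at $\varphi_\sigma$, with constants independent of $\sigma$. So $D\mathcal F_\sigma(\varphi_\sigma,0)$ is Fredholm of index zero. Its coefficients, including those of $D\Pi$, converge boundedly and pointwise in $\operatorname{int}M$ to those of $D\mathcal F_0(0,0)$.

Suppose it is not bounded below uniformly for small $\sigma$. Then there are $\sigma_i\to0$ and unit vectors $(\dot\varphi_i,\mu_i)\in\mathcal X_e\times\mathbb C$ whose images tend to zero. Along a subsequence, $\mu_i$ converges and $\dot\varphi_i$ converges weakly in $H^1$ and strongly in $L^2$. The limit is nonzero by (4.6) and is annihilated by $D\mathcal F_0(0,0)$. This contradicts Lemma 6.1.

The inverses are therefore uniformly bounded. So are the second derivatives of $\mathcal F_\sigma$ on a ball of fixed radius about $(\varphi_\sigma,0)$. By (6.3) and the contraction principle, $\mathcal F_\sigma$ has a zero within distance $C\sigma$ of $(\varphi_\sigma,0)$, at which its derivative is invertible. Hence
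$$\mathcal F_\sigma(\varphi,\mu;s,\beta)=(0,q)$$
has a solution $(\varphi,\mu)$ depending smoothly on $(q,s,\beta)$ near $(0,1,1)$. For small $\sigma$, and after shrinking this neighborhood, Lemma 4.1 applies with $\sigma_0=0$.

*Step 3: removal of $\mu$.* Let $\sigma>0$ and $(s,\beta)=(1,1)$. Extend $w$ by zero and put $W(x')=\int w\,dz$. Apply (4.4) with $\Phi=\Phi(x')\in C_c^\infty(\mathbb R^2\setminus\{0\})$, which is admissible because $|z|\le C\rho$ in $D$.

The horizontal part of $A_\sigma^-(w)\nabla w$ is $\nabla'w+a(w)w_z$. The second term is $\partial_z\int_0^wa(t)\,dt$, so its integral in $z$ vanishes. We obtain the exact identity
$$\Delta W=2+2\operatorname{Re}\big(\mu\rho^{-2i\sigma}e^{2i\arg x'}\big),\qquad x'\ne0.$$
Since $W(e^\ell R_{\sigma\ell}x')=e^{2\ell}W(x')$, the second Fourier coefficient of $W$ has the form $W_2\rho^{2-2i\sigma}$. Therefore
$$\mu=\big((2-2i\sigma)^2-4\big)W_2,\qquad q=2\pi W_2\int_0^\infty\omega_2(\rho)\rho^{3-2i\sigma}d\rho.$$
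Both factors multiplying $W_2$ are nonzero for small $\sigma>0$. So $\mu(q,1,1)$ is a fixed nonzero multiple of $q$.

The implicit function theorem gives a smooth $q(s,\beta)$ with $q(1,1)=0$ for which $\mu=0$. This is the required solution. At $(s,\beta)=(1,1)$ it lies within $C\sigma$ of $\varphi_\sigma$, which vanishes on $\partial M$. The convergence of the heights follows. ∎

## 7. THE SINGULAR EXAMPLE

*Proof of Theorem 1.1.* Fix $T$ with $\kappa T>C_*S_0$. By Theorems 5.1 and 6.1, we can then fix $\sigma>0$ so small that
$$D\beta_\sigma(0)h^0>0,\qquad h^0=h_\sigma(1,1).$$
Consider the matching equation
$$h=h_\sigma\big(s_\sigma(\delta h),\beta_\sigma(\delta h)\big)\qquad\text{in }H^{5/2}(\mathbb S^1).$$
For $\delta=0$ its right-hand side is the constant $h^0$. By the implicit function theorem, it has a solution $h=h^0+O(\delta)$ for small $\delta$. We fix $\delta>0$ so small that Lemma 4.1 also applies to the hot phase and
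$$\beta=\beta_\sigma(\delta h)=1+\delta\,D\beta_\sigma(0)h^0+O(\delta^2)>1.$$

We now have a hot solution $w_+$ with height $\delta h$ and a cold solution $w_-$ with upper height $h$. They have the same $\beta$ and the same flux $s=s_\sigma(\delta h)$.

Let $E=\operatorname{diag}(1,1,1/\delta)$. It maps the domain of $w_+$ onto the region $D_+$ above the graph (4.3) of $h$. The domain $D_-$ of $w_-$ is the region between this graph and its reflection in the origin. Define
$$u(x)=\begin{cases}w_+(E^{-1}x),&x\in D_+,\\-w_-(x),&x\in D_-,\\w_+(-E^{-1}x),&x\in-D_+,\end{cases}\qquad A(t)=\begin{cases}\delta EA^+(t)E,&t>0,\\A^-_\sigma(-t),&t<0,\end{cases}$$
with $u=0$ on the two graphs. As $E$ commutes with $R_\theta$, the coefficient has the form (1.3).

Put $\alpha=1/\beta<1$. The function $u$ is locally Lipschitz off the origin, and (4.2) gives the symmetry in (1.4). In each phase, $|p|$ is bounded above and below, because $\mathbf t\ne0$ and both $\Xi$ and $\Xi^{-1}$ are bounded. Thus $|\nabla u|$ is comparable to $e^{(1-\beta)\ell}$, and hence to $|x|^{\alpha-1}$. In particular, $u\in H^1_{\rm loc}(\mathbb R^3)$.

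Let $\Phi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. Since $\delta\det E=1$, formulas (4.4) and (4.5) give
$$\int_{\pm D_+}A(u)\nabla u\cdot\nabla\Phi=-\int_{\mathbb R}\int_{\mathbb S^1}e^{(1+\beta)\ell}s(\theta)\,\Phi\big(\pm e^{\beta\ell}R_{\sigma\ell}(\mathbf e(\theta),h(\theta))\big)\,d\theta\,d\ell.$$
In $D_-$ we have $u=-w_-$, so the same formulas show that the integral over $D_-$ is the negative of the sum of these two. The equation therefore holds off the origin. Cutting a test function off at radius $r$ causes an error of order $r^{1+\alpha}$, so it holds in all of $\mathbb R^3$. ∎

*Proof of Theorem 1.2(ii).* Take $A$ and $u$ from Theorem 1.1. If $n>3$, let $u$ be independent of the additional variables and complete $A$ by an identity block. Let $\lambda,\Lambda$ be the ellipticity bounds of $A$, and put $\bar u=u$ and $f=0$.

Let $A_\varepsilon$ equal $A$ for $|t|\ge\varepsilon$ and interpolate linearly on $[-\varepsilon,\varepsilon]$. Then $A_\varepsilon\in\mathcal U_{\rm ad}(C/\varepsilon)$. Apply (2.2) to $u$ in the ball of radius $2$, with $t=\varepsilon$ and $\eta=2\varepsilon$. This gives
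$$\int_{\Omega\cap\{|u|<\varepsilon\}}|\nabla u|^2\le C\varepsilon.$$
Since $|\nabla u|\ge c$ in $\Omega$, we have $d^2\le C\varepsilon$ in Lemma 2.1. The choice $h=\varepsilon^{2/(2n+3)}$ yields
$$\|u-u(A_\varepsilon)\|_{L^1(\Omega)}\le C\varepsilon^{1/(2n+3)}.$$

By the symmetry in (1.4), $\inf_{t\in\mathbb R}\int_{|x|<r}|u-t|=c_1r^{n+\alpha}$ with $c_1>0$. The Lipschitz constant of $u(A_\varepsilon)$ in $G$ is at most $\Psi(A_\varepsilon)/\lambda$. Hence, for $r<1/2$,
$$c_1r^{n+\alpha}\le C\varepsilon^{1/(2n+3)}+C\,\Psi(A_\varepsilon)\,r^{n+1}.$$
Choose $r$ so that the first term on the right is half of the left-hand side. We obtain
$$\Psi(A_\varepsilon)\ge c\,\varepsilon^{-\gamma},\qquad\gamma=\frac{1-\alpha}{(n+\alpha)(2n+3)}.$$
It remains to take $\varepsilon=C/C_L$. ∎

*Remark 7.1.* The coefficients $A_\varepsilon$ may be made constant on each side of a fixed interval containing $u(\Omega)$, as required in [7], without changing the proof. The divergence is also not confined to the maximum norm. For $n=3$ and $p\ge3/(1-\alpha)$ we have $\nabla u\notin L^p(G)$. By weak lower semicontinuity, the worst $L^p(G)$ norm of the flux then tends to infinity with $C_L$. ∎
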